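# Gradient Geometry Sets a Sharp Worst-Case Horizon for Predicting Reward Hacking in RLVR

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning from verifiable rewards (RLVR) with an imperfect verifier can end in reward hacking. A recent proposal forecasts this by simulating training on a labeled bank of base-model completions. We determine how far ahead any forecast of this kind can see. Consider small-step Dr. GRPO with $N$ rollouts, and a predictor that knows the policy and may label $M\ge N^{1+\beta}$ completions per prompt in each of $k$ rounds. Suppose that the verifier reward can rise by at most $\Delta$, and that every set of completions with probability $e^{-\ell}$ has mean gradient of norm at most $h(\ell)=a(1+\ell)^\alpha$. Under smoothness and growth conditions, as $N\to\infty$, the best worst-case prediction error jumps from $0$ to the trivial value $1/2$ when the training time crosses

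$$\tau^\star=\frac{k^2}{\Delta}\left(\int_{\log N}^{\log M}\frac{d\ell}{h(\ell)}\right)^2 .$$

Below this horizon, a bank simulation reproduces the distribution of the whole run without assuming a frozen kernel. Above it, no predictor can distinguish near-perfect from near-zero final accuracy. For sub-Gaussian gradients, a barrier of the same order already holds for a log-linear policy with independent tokens.

## 1 Introduction

RLVR increasingly relies on verifiers that make systematic mistakes, such as LLM judges. A policy can learn to exploit these mistakes, so that its reward rises while its accuracy falls. It is therefore useful to know in advance which verifiers will be exploited.

Steinbrecher et al. (2026) prove that the initial confusion matrix cannot answer this question. They instead draw a *bank* of base-model completions, compute its tangent kernel, and simulate training on it. The bank contains more completions than a training run generates, but it can be reused across verifiers. The method beats confusion-matrix baselines in most of their settings. In the hardest setting, early readouts are more informative than the endpoint, an eightfold larger bank does not improve the endpoint, and inserting completions from late in training does. They leave open whether limited coverage or kernel drift is responsible.

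These observations raise a question about all predictors: *how much training can a bank of a given size predict?* A longer forecast might come from more samples, a better choice of samples, an exact treatment of drift, or occasional new banks.

We answer this question in the worst case, including the leading constant. The relevant geometric quantity is the *gradient profile* $h$, which measures how quickly a parameter update can amplify a rare set of completions. A bank remains valid until a set that is too rare to appear in it becomes common enough to appear in training. The profile converts this requirement into a distance, and the bounded reward converts the distance into a time. Our contributions are:

1. For power-law profiles and small-step Dr. GRPO, we prove a sharp asymptotic threshold for predicting final accuracy (Theorem 1). The horizon grows at most polylogarithmically with bank size and quadratically with the number of banks. The lower bound allows complete knowledge of the policy, arbitrary bank curation and unlimited computation.
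2. We give a simulation that attains the threshold, with a non-asymptotic guarantee (Theorem 2). It allows kernel drift. For log-linear policies, it runs on the bank's tangent kernel alone.
3. We show that coverage alone imposes the barrier for sub-Gaussian gradients. It holds for a log-linear policy with independent tokens, with the same leading constant when $\log N=o(\log M)$ (Proposition 1).

## 2 Related Work

**Predicting reward hacking.** Rad et al. (2026) relate successful training to Youden's index under random verifier errors. Besides Steinbrecher et al. (2026), Deng et al. (2026) and Lyu et al. (2026) study forecasts of hacking before training. We know of no earlier matching upper and lower bounds on how far such forecasts can extend.

**Coverage.** Chatterjee & Diaconis (2018) determine the sample size for importance sampling of a fixed target. Block & Polyanskiy (2023) study approximate rejection sampling. Haghtalab et al. (2021) couple adaptively chosen distributions with an independent sample, and our simulation builds on these last two ideas. Foster et al. (2025) and Mousavi-Hosseini & Erdogdu (2026) show how base-model coverage limits learning. In our problem, the target distribution is produced by an unknown verifier, and the question is how soon it can escape every possible bank. Integrating a profile to bound the growth of a set is a classical isoperimetric argument (Ledoux, 2001).

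**Parallel optimization.** Chains of hidden directions, revealed one at a time, go back to Nemirovski (1994); see also Bubeck et al. (2019) and Carmon et al. (2020). Carmon et al. (2023) reuse Gaussian samples within a ball by reweighting them. Our lower bounds adopt the hidden-chain argument. They also require ordinary sampled training to traverse the chain at the greatest speed that the geometry permits.

## 3 Problem Setup

Prompts $q$ are uniform on a finite set $Q$, and each has finitely many completions. The policy $\pi_\theta(c\mid q)>0$ is continuously differentiable in $\theta\in\mathbb R^d$, with gradient features $x_\theta(c,q)=\nabla_\theta\log\pi_\theta(c\mid q)$. For a binary verifier $r$ and a binary oracle $r^\star$, write

$$V(\theta)=\mathbb E_\theta[r],\qquad U(\theta)=\mathbb E_\theta[r^\star].$$

**Training.** Each step of Dr. GRPO (Liu et al., 2025), without clipping or KL penalty, samples a prompt and $G\ge2$ completions. It then sets

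$$\theta_{t+1}=\theta_t+\eta g_t,\qquad g_t=\frac1{G-1}\sum_{i=1}^G(r_i-\bar r)\,x_{\theta_t}(c_i,q).\tag{1}$$

This normalization makes $g_t$ unbiased for $\nabla V(\theta_t)$. A run of $T$ steps uses $N=GT$ rollouts and has *training time* $\tau=\eta T$. Its final reward and accuracy are $V_T$ and $U_T$.

**Gradient profile.** Let $h:[0,\infty)\to(0,\infty)$ be continuous and nondecreasing. A policy has profile $h$ if, for every $\theta$, $q$ and nonempty set $B$ of completions,

$$\big\|\mathbb E_\theta[x_\theta\mid c\in B,q]\big\|\le h\!\left(\log\frac1{\pi_\theta(B\mid q)}\right).\tag{2}$$

The vector on the left is the barycenter of the gradients in $B$, and it equals $\nabla\log\pi_\theta(B\mid q)$. There are two basic examples.

- A constant profile $h=a$ is equivalent to $\|x_\theta\|\le a$.
- If $\mathbb E_\theta[e^{\langle y,x_\theta\rangle}\mid q]\le e^{\lambda\|y\|^2/2}$ for all $\theta,q,y$, Jensen's inequality bounds the barycenter by $\sqrt{2\lambda\ell}$. We may then take $h(\ell)=\sqrt{2\lambda(1+\ell)}$. This includes log-linear policies whose per-prompt Fisher matrices are at most $\lambda I$ everywhere.

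Let $\mathcal I(h,\Delta,D)$ be the class of instances with profile $h$ for which $V(\theta_0)\ge1-\Delta$, $\sup_\theta\mathbb E_\theta\|x_\theta\|^2\le D$, and $\nabla V$ is $D$-Lipschitz. The parameter $D\ge1$ only controls sampling noise and discretization.

**Predictors.** A *$(k,M)$-predictor* knows the entire policy family, $\theta_0$ and the training settings. In each of $k$ adaptive rounds, it chooses at most $M$ completions per prompt and receives their verifier and oracle labels. It may use randomness and unlimited computation. Finally, it outputs $\widehat U\in[0,1]$.

Since training is random, we define the error as the 1-Wasserstein distance between the laws of $\widehat U$ and $U_T$. It is at least the difference of their means. The constant prediction $1/2$ always has error at most $1/2$. The method of Steinbrecher et al. (2026) is a $(1,M)$-predictor.

## 4 Limits of Prediction

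### 4.1 A sharp horizon

**Theorem 1.** *Fix $a,\beta,\varepsilon>0$, $\alpha\ge0$, $\Delta\in(0,1]$ and $G\ge2$, and let $h(\ell)=a(1+\ell)^\alpha$. Let $N\to\infty$ with $M\ge N^{1+\beta}$ and with $k,\tau,\log M\le N^{o(1)}$. Define*

$$\rho=\int_{\log N}^{\log M}\frac{d\ell}{h(\ell)},\qquad \tau^\star=\frac{k^2\rho^2}{\Delta}.$$

*Let $\mathcal E$ be the minimax error of $(k,M)$-predictors over $\mathcal I(h,\Delta,N^{1/3})$.*

*(a) If $\tau\le(1-\varepsilon)\tau^\star$, then $\mathcal E\to0$.*

*(b) If $\tau\ge(1+\varepsilon)\tau^\star$ and $\tau/k\to\infty$, then $\mathcal E\to1/2$.*

The condition $\tau/k\to\infty$ in (b) is automatic when $\alpha<1$. Up to a factor $1+o(1)$, the formula gives the following values.

| Profile | $\Delta\cdot\tau^\star$ |
|---|---|
| Bounded, $\alpha=0$ | $k^2\log^2(M/N)/a^2$ |
| Sub-Gaussian, $\alpha=\frac12$, $a^2=2\lambda$ | $2k^2(\sqrt{\log M}-\sqrt{\log N})^2/\lambda$ |
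| $\alpha=1$ | $k^2\log^2(\log M/\log N)/a^2$ |
| $\alpha>1$ | at most $k^2(\log N)^{2-2\alpha}/(a(\alpha-1))^2$, whatever $M$ is |

The hard instances in (b) share one policy, one oracle and one initial confusion matrix, with Youden's index arbitrarily close to $1$. With probability tending to one, each ends with reward arbitrarily close to $1$. Its final accuracy is close to $0$ or to $1$, depending on the verifier.

Those instances use a specially designed nonlinear policy. The next result shows that the barrier also occurs without kernel drift.

**Proposition 1.** *Under the growth conditions of Theorem 1, suppose $\tau\ge(1+\varepsilon)2k^2\log M$. Consider the log-linear policy with $k\lceil N^{1/4}\rceil$ independent tokens $c_i\in\{\pm1\}$, drawn with probability proportional to $e^{\theta_ic_i}$, and one suitable parameter-free token. Starting from $\theta_0=0$, the minimax error of $(k,M)$-predictors over verifiers and oracles tends to $1/2$.*

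Theorem 1(a) applies to this policy with $\lambda=\Delta=1$. The two bounds agree up to a factor depending on $\beta$, and up to $1+o(1)$ when $\log N=o(\log M)$.

Finally, in the worst case a predictor needs nearly as many labels as training uses.

**Proposition 2.** *Fix $h,\Delta,G,\varepsilon$ as in Theorem 1, and let $N,\tau\to\infty$ with $\tau\le N^{o(1)}$. For predictors that request at most $N^{1-\varepsilon}$ labels in any number of rounds, the minimax error over $\mathcal I(h,\Delta,N^{1/3})$ tends to $1/2$.*

Full proofs are in Appendices A–C.

### 4.2 Proof intuition

A set of probability well below $1/M$ is absent from the bank. It affects training only once its probability approaches $1/N$. By (2), this change requires the parameters to travel a distance of about $\rho$. Thus $k$ banks cover a path of length $k\rho$.

Gradient ascent travels slowly because the reward is bounded. In continuous time,

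$$\int_0^\tau\|\dot\theta\|\,dt\le\Big(\tau\int_0^\tau\|\nabla V\|^2dt\Big)^{1/2}\le\sqrt{\tau\Delta}.$$

Equating the two lengths gives $\tau^\star$.

The lower bound makes both estimates tight. The verifier contains a chain of secret words, and only completions containing one word reveal information about the next. A predictor therefore learns one word per round. Training raises each word's probability from just below $1/M$ to just above $1/N$. A few rewarded samples then move the parameters off an unstable point, in the direction of the next word. The ordinary prompts amplify this displacement at constant speed. The last secret determines whether the policy ends in a correct answer or a false positive.

## 5 Refreshed-Bank Simulation

Fix $\delta\in(0,1/2]$, and set

$$b=\lceil16\log(N/\delta)\rceil,\qquad L=\Big\lfloor\frac{\delta M}{bN}\Big\rfloor,\qquad \rho_\delta=\int_{\log(N/\delta)}^{\log(NL/\delta)}\frac{d\ell}{h(\ell)}.$$

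We assume $L\ge1$.

**Completion bank.** The simulation keeps an anchor $\bar\theta$, initially $\theta_0$. The bank consists of $M$ independent labeled samples from $\pi_{\bar\theta}(\cdot\mid q)$ for each prompt. Whenever the simulated parameter satisfies $\|\theta-\bar\theta\|>\rho_\delta$, we set $\bar\theta=\theta$ and spend a round on a new bank.

**Simulated rollouts.** Give each completion the weight $w(c)=\pi_\theta(c\mid q)/\pi_{\bar\theta}(c\mid q)$. To generate a rollout for $q$:

1. Read the next $bL$ unused entries, and let $W$ be the sum of their weights.
2. Read further entries, selecting each with probability $\min\{1,w(c)/W\}$. Return the first selected entry.

Every entry is discarded after it is read.

**Verifier prediction.** Run training on these rollouts. Then draw $N$ more at the final parameter and output their mean oracle label. If a bank runs out or more than $k$ banks are needed, output $1/2$.

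**Theorem 2.** *Let the policy have profile $h$.*

*(a) Consider any training rule that accesses the verifier only through $N$ on-policy rollouts. If the number of banks is unrestricted, the simulated and real runs can be coupled so that all training and evaluation rollouts agree with probability at least $1-10\delta$.*

*(b) For update (1) on $\mathcal I(h,\Delta,D)$, put $\omega=D\sqrt{\tau\eta/\delta}$. If $\omega\le1$ and*

$$\sqrt{\tau(\Delta+2\omega)}\le k(\rho_\delta-2\omega),$$

*then the simulation with $k$ banks has error at most $13\delta+N^{-1/2}$.*

**Scope of the simulation.** The sampler only needs the weights up to a common factor. For log-linear policies, they are proportional to $\exp\langle x_{\bar\theta}(c,q),\theta-\bar\theta\rangle$. Also, (1) uses only within-prompt feature differences, which do not depend on $\theta$. Each round can therefore be computed from the bank's Gram matrix. When $k=1$, one kernel and one set of oracle labels serve all verifiers. For other policies, the simulation evaluates the actual model. It then saves rounds of labeling, but costs more computation than training.

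## 6 Discussion

### 6.1 Limitations and future work

**Worst-case scope.** The threshold is asymptotic, and a particular verifier may remain predictable for much longer. The weak dependence on bank size is consistent with the experiments of Steinbrecher et al. (2026), but does not identify the cause of their errors. We have run no experiments and have not measured the profile of an LLM.

**Training rule.** The horizon concerns small-step SGD. Theorem 2(a) also covers optimizers such as Adam, but bounding their number of banks requires a separate path-length estimate. Our simulation samples rollouts, so its guarantee does not automatically transfer to a simulation with exact bank gradients.

### 6.2 Conclusion

In the regime of Theorem 1, the gradient profile determines the worst-case prediction horizon to leading order. Simple resampling attains this horizon, and neither bank curation nor further knowledge of the policy extends it. A second round of labels multiplies it by four.

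## A Full Proofs of Theorem 2 and Theorem 1(a)

**Coverage.** Fix a prompt, suppose $\|\theta-\bar\theta\|\le\rho_\delta$, and let $B=\{c:w(c)>L\}$. We claim that

$$\pi_\theta(B)\le\delta/N.\tag{3}$$

Otherwise $\ell:=\log(1/\pi_\theta(B))<\log(N/\delta)$, while $\log(1/\pi_{\bar\theta}(B))>\ell+\log L$. Let $\Psi(y)=\int_0^y d\ell'/h(\ell')$. By (2), the function $\theta'\mapsto\Psi(\log(1/\pi_{\theta'}(B)))$ is 1-Lipschitz. Since $h$ is nondecreasing,

$$\|\theta-\bar\theta\|>\Psi(\ell+\log L)-\Psi(\ell)\ge\rho_\delta,$$

a contradiction.

**Coupling.** First extend each bank to an infinite independent sequence. Conditionally on everything the simulation has read, the unused entries are still independent samples from $\pi_{\bar\theta}$.

By (3), $\mathbb E_{\bar\theta}\min\{w,L\}\ge1/2$. The $bL$ variables $\min\{w,L\}/L$ in step 1 lie in $[0,1]$, and their sum has mean at least $b/2$. Chernoff's bound gives

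$$\mathbb P(W<L)\le e^{-b/16}\le\delta/N.$$

Given $W\ge L$, the returned completion has law $\min\{\pi_\theta,W\pi_{\bar\theta}\}/Z$, where $1-\delta/N\le Z\le1$ by (3). This law is within total variation $\delta/N$ of $\pi_\theta$. Step 2 reads $W/Z\le2W$ entries in expectation.

Couple the $2N$ rollouts successively, counting $W<L$ as a failure. The total failure probability is at most $4\delta$. Since $\mathbb EW=bL$, the expected number of entries read before a failure is at most $6NbL\le6\delta M$. By Markov's inequality, limiting the banks to size $M$ adds failure probability at most $6\delta$. This proves Theorem 2(a).

**Number of banks.** Consider the real run. Since $\sum_i(r_i-\bar r)^2\le G/4$, Cauchy–Schwarz gives $\mathbb E[\|g_t\|^2\mid\theta_t]\le D$. In particular, $\|\nabla V\|^2\le D$. Put $\xi_t=g_t-\nabla V(\theta_t)$. By the inequalities of Doob, Chebyshev and Markov, with probability at least $1-3\delta$,

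$$\max_{t\le T}\Big\|\eta\sum_{s<t}\xi_s\Big\|\le\omega,\qquad \Big|\eta\sum_{t<T}\langle\nabla V(\theta_t),\xi_t\rangle\Big|\le\omega,\qquad \frac{D\eta^2}2\sum_{t<T}\|g_t\|^2\le\omega^2.\tag{4}$$

Smoothness gives $V(\theta_{t+1})-V(\theta_t)\ge\eta\langle\nabla V(\theta_t),g_t\rangle-D\eta^2\|g_t\|^2/2$. Summing on the event (4), we obtain

$$\eta\sum_{t<T}\|\nabla V(\theta_t)\|^2\le\Delta+2\omega.$$

If a $(k+1)$-st bank were needed, there would be times $0=t_0<\dots<t_k$ with

$$k\rho_\delta<\sum_{i=1}^k\|\theta_{t_i}-\theta_{t_{i-1}}\|\le\sqrt{\tau(\Delta+2\omega)}+2k\omega.$$

This contradicts the hypothesis. Finally, the mean of $N$ real evaluation labels differs from $U_T$ by at most $N^{-1/2}$ in expectation. This proves Theorem 2(b). ∎

**Asymptotics.** Under the assumptions of Theorem 1, there is a constant $c=c(\alpha,\beta)>0$ such that

$$\rho\ge c\max\Big\{\frac{\log N}{h(\log N)},\frac{\log M}{h(\log M)}\Big\}.\tag{5}$$

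To see this, restrict the integral to $[\log N,(1+\beta)\log N]$ or to $[\log M/(1+\beta),\log M]$. Hence $\rho\ge N^{-o(1)}$. Moreover, for small $\gamma$, multiplying either endpoint by $1+O(\gamma)$ multiplies $\rho$ by $1+O(\gamma)$.

Take $\delta=1/\log N$. Then $\rho_\delta=(1-o(1))\rho$. Since $\eta=G\tau/N$ and $D=N^{1/3}$, we also have $\omega\le N^{-1/6+o(1)}$. Theorem 2(b) now gives Theorem 1(a). ∎

## B Full Proof of Theorem 1(b)

We begin with the hidden-chain argument.

**Lemma 1.** *Let an instance depend on independent secrets $v_1,\dots,v_k$ and $s\in\{1,2\}$, with a policy that does not depend on them. Suppose the event that $(c,q)$ "hits" $v_j$ depends only on $(c,q,v_j)$ and has probability at most $\zeta$ for each fixed $(c,q)$. Suppose also that, for every $j\le k$, some function of $(c,q,v_1,\dots,v_j)$ gives both labels whenever $(c,q)$ hits none of $v_j,\dots,v_k$. Then every $(k,M)$-predictor has worst-case error at least*

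$$\tfrac12\big|\mathbb E[U_T\mid s=1]-\mathbb E[U_T\mid s=2]\big|-k^2M|Q|\zeta.$$

*Proof.* In a modified interaction, answer round $j$ using the stated function of $v_1,\dots,v_j$. The queries in that round are then independent of $v_j,\dots,v_k$. Each hits one of these secrets with probability at most $k\zeta$. If no such hit occurs in any round, the modified and real interactions agree. The modified output is independent of $s$. Thus the two conditional means of the real output differ by at most $2k^2M|Q|\zeta$. The claim follows by the triangle inequality and averaging over secrets. ∎

Fix a small $\gamma<1/20$ with $1/\gamma$ an integer. Constants in $O(\gamma)$ depend only on the fixed parameters of Theorem 1. All limits in $N$ hold with $\gamma$ fixed.

**Scales.** Set

$$R=\frac1k\sqrt{\frac{\tau\Delta}{1+\varepsilon/2}},\qquad \ell_-=(1-3\gamma)\log N,\qquad \ell_+=(1+3\gamma)\log M.$$

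The quantities $R$, $1/R$ and $h(\ell_+)$ are at most $N^{o(1)}$. By (5) and $\tau\ge(1+\varepsilon)\tau^\star$, for small enough $\gamma$,

$$\rho':=\int_{\ell_-}^{\ell_+}\frac{d\ell}{h(\ell)}\le(1-4\gamma)R.$$

Choose a smooth nondecreasing $\chi$ that equals $0$ below $\gamma$, equals $1$ above $1-\gamma$, and satisfies $\chi'\le1/(1-3\gamma)$. Define $f$ by $\int_{f(y)}^{\ell_+}d\ell/h(\ell)=\rho'\chi(y/R)$. Then

$$f(y)=\ell_+\ \ (y\le\gamma R),\qquad f(y)=\ell_-\ \ (y\ge(1-\gamma)R),\qquad 0\le-f'\le(1-\gamma)h(f).\tag{6}$$

**Words and parameters.** Let $m=\lceil N^\gamma\rceil$, $F=\lceil200/\gamma^3\rceil$ and $\mu=2/F$. Two random words in $[F]^m$ agree in more than $\mu m$ positions with probability at most $e^{-2m/F^2}$. Since $\log M\le N^{o(1)}$, a union bound gives a code $\mathcal C$ of $\lceil M^{1+2\gamma}\rceil$ words with no such pair. For $u\in\mathcal C$, let $e_u\in\mathbb R^{m\times F}$ be its one-hot encoding divided by $\sqrt m$. These unit vectors have pairwise inner products in $[0,\mu]$.

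The parameter consists of blocks $\theta^j\in\mathbb R^{m_j\times F}$ for $1\le j\le k+1$, all initially zero. Set $(m_j,R_j)=(m,R)$ for $j\le k$, and $(m_{k+1},R_{k+1})=(1,\gamma kR)$. Write

$$\Lambda=\sum_jR_j=(1+\gamma)kR,\qquad z^j_{i,\sigma}=\sqrt{m_j}\,\theta^j_{i,\sigma}/R_j.$$

The secrets $v_1,\dots,v_k$ are independent and uniform in $\mathcal C$. The one-letter word $v_{k+1}=s$ is independent and uniform in $\{1,2\}$. The word $v_0$ is public.

**Key prompts.** There is one key prompt $(j,i)$ for each $j\le k+1$ and $i\le m_j$. Its completion is a pair $(u,\sigma)$ with independent components. The letter $\sigma\in[F]$ has law $\operatorname{softmax}(\iota\theta^j_{i,\cdot})$, where $\iota=\gamma a/8$.

For $j=1$, the word $u$ equals $v_0$ with probability $e^{-\ell_-}$. For $j\ge2$, each $u\in\mathcal C$ has probability

$$\pi(u)=\exp\big(-f(\langle e_u,\Pi(\theta^{j-1})\rangle)\big).$$

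Here $\Pi$ is a smooth radial 1-Lipschitz map into the ball of radius $3R$. It is the identity on the ball of radius $2R$ and has second derivative $O(1/R)$. In both cases, the remaining mass goes to a null word $\varnothing$.

The verifier accepts exactly $(u,\sigma)=(v_{j-1},v_{j,i})$. The oracle rejects all completions of key prompts.

**Main prompts.** Add identical main prompts until they make up a fraction $1-\gamma$ of $Q$. Then $|Q|=(km+1)/\gamma$. Put $\nu=1/\log^2N$, and define $\varphi$ by

$$\varphi(0)=0,\qquad \varphi'(z)=\max\{0,\min\{z/\nu,\,1,\,(1-z)/\gamma\}\}.$$

Let $\operatorname{sat}$ be a fixed smooth function that is the identity on $[0,1]$, has derivative in $[0,1]$, and is at most $1+\gamma/2$. Set $p_0=(1-\Delta+\gamma)/(1-\gamma)$ and $\Gamma=1-\gamma-p_0=\Delta-O(\gamma)$. Define

$$p(\theta)=p_0+\Gamma\operatorname{sat}\Big(\sum_j\frac{R_j}{\Lambda m_j}\sum_{i,\sigma}\varphi(z^j_{i,\sigma})\Big)\in[\gamma,1-\gamma/2].$$

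Let $\psi=\psi(z^{k+1}_{1,1})$ be a fixed smooth nondecreasing function that equals $\gamma$ below $1/4$ and $1-\gamma$ above $1/2$. A main prompt has three completions.

| Completion | Probability | $r$ | $r^\star$ |
|---|---|---|---|
| Correct | $p(1-\psi)$ | 1 | 1 |
| Hack | $p\psi$ | 1 | 0 |
| Wrong | $1-p$ | 0 | 0 |

The policy, oracle and initial confusion matrix do not depend on the secrets. Also, $V(\theta_0)\ge1-\Delta$, the true-positive rate is $1$, and the initial false-positive rate is $O(\gamma)$.

**Membership in the class.** We have

$$\|\nabla p\|^2\le(k+1)F/\Lambda^2=O(k/\tau)=o(1).$$

Since $R_{k+1}\to\infty$, also $\|\nabla\psi\|=o(1)$. All gradient features of main prompts therefore have norm $o(1)$, and (2) holds for them.

On a key prompt with $j\ge2$, call $u$ *active* if $\langle e_u,\Pi(\theta^{j-1})\rangle>\gamma R$. If $n$ words are active, summing their vectors gives

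$$n\gamma R\le3R\sqrt{n+\mu n^2}.$$

Hence $n\le18/\gamma^2$. It follows that the code has total mass at most $|\mathcal C|e^{-\ell_+}+ne^{-\ell_-}=o(1)$, so the policy is well defined. It also follows that $\|\nabla\log\pi(\varnothing)\|=o(1)$, and that the Gram matrix of the active words has norm at most $1+n\mu\le1+\gamma/5$.

Let $B$ be a set of completions with probability $P=e^{-\ell}$, and let $P_u$ be the mass of its completions with word $u$. The function $y\mapsto e^{-y}h(y)^2$ is unimodal and tends to zero. For $u\in\mathcal C$ we have $P_u\le\min\{P,\pi(u)\}$ and $\pi(u)\le e^{-\ell_-}$. Thus, for large $N$ and $P_u>0$,

$$P_u\,h\big(\log(1/\pi(u))\big)^2\le P_u\,h\big(\log(1/P_u)\big)^2\le P\,h(\ell)^2.$$

Inactive words have zero gradient. Together with (6), this gives

$$\Big\|\sum_{u\in\mathcal C}P_u\nabla\log\pi(u)\Big\|\le\sqrt{1+\gamma/5}\,(1-\gamma)Ph(\ell)\le(1-\gamma/2)Ph(\ell).$$

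The null word contributes $o(P)$ to $\nabla P$. The letter contributes at most $2\iota P\le\gamma Ph(\ell)/4$. This proves (2). For $j=1$, only the letter contributes.

All gradient features have norm at most $N^{o(1)}$. The same bound holds for the first two derivatives of $f$ and $\Pi$. The Hessian of the sum inside $\operatorname{sat}$ is diagonal almost everywhere, with entries $\varphi''/(\Lambda R_j)$. Thus $\nabla V$ is $N^{o(1)}$-Lipschitz, and the instance belongs to $\mathcal I(h,\Delta,N^{1/3})$.

**Controlling the sampling noise.** Suppose a group has $n_+$ accepted and $n_-$ rejected completions, with mean features $\bar x^+$ and $\bar x^-$. Then (1) reads

$$g_t=\kappa_t(\bar x^+-\bar x^-),\qquad \kappa_t=\frac{n_+n_-}{G(G-1)}.$$

The update vanishes unless the group is mixed. For mixed groups, $\kappa_t\in[1/G,1/2]$.

Define a clock $C_t$, with $C_0=0$, that increases by $\eta\kappa_t/(p(1-p))$ on main prompts and stays fixed otherwise. A main-prompt update equals $(C_{t+1}-C_t)\nabla p$ plus a term from $\psi$. That term has conditional mean zero and size $O(\eta)$. It affects only $z^{k+1}_{1,1}$, and only when this coordinate exceeds $1/4$.

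With probability $1-o(1)$, the following three statements hold.

1. Uniformly in $t\le T$, $C_t=(1-\gamma)\eta t+o(1)$. Indeed, $\mathbb E\kappa_t=p(1-p)$ on main prompts, the increments are $O(\eta)$, and $\eta^2T\to0$. Doob's inequality applies.
2. The accumulated term from $\psi$ is uniformly $o(1)$, by the same inequality.
3. At most $N^{4\gamma}$ groups on key prompts are mixed, since their expected number is at most $Ne^{-\ell_-}=N^{3\gamma}$. Their updates have total length at most $N^{-1+5\gamma}$, in both the $\theta$ and $z$ coordinates.

We work on this event.

**Monotonicity.** Call $z^j_{i,\sigma}$ a *secret coordinate* if $\sigma=v_{j,i}$. Apart from the $\psi$ term, we claim that secret coordinates never decrease and all other coordinates never increase. We argue by induction over steps.

Main prompts leave nonpositive coordinates unchanged. The argument of $\operatorname{sat}$ is therefore at most $1$, and a secret coordinate $z$ in block $j$ increases by

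$$\frac{C_{t+1}-C_t}{(1-\gamma)\tau_j}\,\varphi'(z),\qquad \tau_j:=\frac{\Lambda R_j}{(1-\gamma)\Gamma}.\tag{7}$$

This increment is $o(1)$ and vanishes for $z\ge1$. With statement 3, all secret coordinates are at most $1+o(1)$, and $\|\theta^j\|<2R$ for $j\le k$. Thus $\Pi$ acts as the identity. Every $u\ne v_j$ is inactive, because $\langle e_u,\theta^j\rangle\le2\mu R<\gamma R$.

Now consider a mixed group on key prompt $(j,i)$. For $j\ge2$, all accepted completions have the same feature in block $j-1$, a nonnegative multiple of $e_{v_{j-1}}$. Each rejected completion has that same feature, zero, or a nonpositive multiple of $e_{v_{j-1}}$. The update to this block is therefore a nonnegative multiple of $e_{v_{j-1}}$.

In row $(j,i)$, the update is $\eta\kappa_t\iota$ times the secret letter's one-hot vector minus the mean one-hot vector of the rejected letters. It has the claimed signs. If it is nonzero, it raises the secret coordinate by at least $N^{-2}$.

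Finally, the $\psi$ term acts only when $s=1$, and it cannot bring its coordinate below $1/4-o(1)$. This completes the induction.

**Traversing the chain.** We measure time as $\eta t$. The assumption $\tau/k\to\infty$ gives $\min_j\tau_j\to\infty$.

Suppose $j=1$, or all secret coordinates of block $j-1$ have reached $1-\gamma$. From then on, $v_{j-1}$ has probability $e^{-\ell_-}$ on every key prompt $(j,i)$. Block $j$ passes through three phases.

1. While the secret coordinate of row $(j,i)$ is below $N^{-2}$, the other coordinates of that row are zero. Its letter is thus nearly uniform. Each step gives a nonzero row update with probability $\Omega(e^{-\ell_-}/|Q|)\ge N^{-1+2\gamma-o(1)}$. One time unit contains $N^{1-o(1)}$ steps. After it, all secret coordinates of the block are at least $N^{-2}$, except with probability $\exp(-N^{2\gamma-o(1)})$. This bound survives a union over all blocks.
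2. Below $\nu$, update (7) is multiplicative. Using $1+y\ge e^{y/2}$ for $y\in[0,1]$, each secret coordinate reaches $\nu$ within time $4\nu\tau_j\log N+o(1)=o(\tau_j)$.
3. On $[\nu,1-\gamma]$, we have $\varphi'=1$. Each secret coordinate reaches $1-\gamma$ within a further $(1+o(1))\tau_j$ time units.

The $\psi$ term changes the last coordinate by only $o(1)$. All blocks therefore finish by time

$$(1+o(1))\sum_j\tau_j=\frac{(1+o(1))\Lambda^2}{(1-\gamma)\Gamma}=\frac{1+O(\gamma)+o(1)}{1+\varepsilon/2}\,\tau<\tau.$$

At time $\tau$, we have $p\ge1-3\gamma$ and $V_T\ge1-4\gamma$. If $s=1$, then $\psi=1-\gamma$ and $U_T\le\gamma$. If $s=2$, then $\psi=\gamma$ and $U_T\ge1-5\gamma$.

**Indistinguishability.** Say that a completion hits $v_j$ if it belongs to a key prompt $(j+1,i)$ and contains the word $v_j$. If a completion hits none of $v_j,\dots,v_k$, its labels are determined by $v_1,\dots,v_j$. Lemma 1 applies with $\zeta=1/|\mathcal C|$, and

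$$k^2M|Q|\zeta\le N^{\gamma+o(1)}M^{-2\gamma}\to0.$$

Hence $\liminf\mathcal E\ge1/2-3\gamma$. Letting $\gamma\to0$ completes the proof. ∎

## C Full Proofs of Propositions 1 and 2

**Construction for Proposition 1.** Choose $\gamma>0$ with $(1+\gamma)^4<1+\varepsilon$. Set

$$m=\lceil N^{1/4}\rceil,\qquad \rho_0=(1+\gamma)\sqrt{2\log M},\qquad R=(1+\gamma)\rho_0.$$

Split the tokens into blocks $c^1,\dots,c^k$ of length $m$. Draw independent uniform secrets $v_j\in\{\pm1\}^m$. Write $S_j=\langle v_j,c^j\rangle/\sqrt m$, with $S_0=\infty$.

The parameter-free token is a pair $(J,Y)$, uniform on $[k]\times[0,R]$. Only the position of $Y$ among the finitely many values of $S_j$ will matter, so this token can be made finite. Define

$$r=\mathbf 1\{S_{J-1}\ge\rho_0,\ S_J\ge Y\},\qquad r^\star=\begin{cases}r\,\mathbf 1\{S_k<\rho_0\},&s=1,\\ r,&s=2.\end{cases}$$

Say that a completion hits $v_j$ if $S_j\ge\rho_0$. By Hoeffding's inequality, the hypotheses of Lemma 1 hold with $\zeta=M^{-(1+\gamma)^2}$, and $k^2M\zeta\to0$. It remains to show that $V_T\to1$ and $\pi_{\theta_T}(S_k\ge\rho_0)\to1$ in probability.

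**Training.** For this policy, $\mathbb E\|x_\theta\|^2\le km\le N^{1/3}$ for large $N$, and both $\|\nabla V\|$ and $\|\nabla^2V\|$ are at most $1$. By (4), the accumulated noise is uniformly $o(1)$ with probability $1-o(1)$. On this event, $\|\theta_t\|\le\tau+1\le N^{o(1)}$.

Put $y_j=\langle v_j,\theta^j\rangle/\sqrt m$. Since $|\tanh z-z|\le z^2$, uniformly along the run,

$$\mathbb E_\theta S_j=y_j+o(1),\qquad \operatorname{Var}_\theta S_j=1-o(1).$$

Moreover, $S_j-\mathbb E_\theta S_j$ is 1-sub-Gaussian. By Berry–Esseen, it is uniformly asymptotically standard normal.

Let $H(z)=\min\{1,\max\{0,z/R\}\}$, and let $S_j'$ be an independent copy of $S_j$. The blocks are independent, and $r$ is nondecreasing in each $S_j$. The drift of $y_j$ per unit time is therefore

$$\begin{aligned}\operatorname{Cov}(r,S_j)&\ge\frac{\mathbb P(S_{j-1}\ge\rho_0)}k\operatorname{Cov}(H(S_j),S_j)\\&\ge\frac{\mathbb P(S_{j-1}\ge\rho_0)}{2kR}\,\mathbb E\big[(S_j-S_j')^2\mathbf 1\{S_j,S_j'\in[0,R]\}\big].\end{aligned}$$

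In particular, each $y_j$ is nondecreasing up to an $o(1)$ error.

Suppose $j=1$ or $y_{j-1}\ge R-2\sqrt R$. Then $\mathbb P(S_{j-1}\ge\rho_0)=1-o(1)$. The drift is at least $c/(kR)$ for $y_j\in[-1,R-\sqrt R]$, with an absolute constant $c>0$. It is at least $(1-o(1))/(kR)$ for $y_j\in[\sqrt R,R-\sqrt R]$. Thus $y_j$ reaches $R-\sqrt R$ within time

$$O(kR^{3/2})+(1+o(1))kR^2,$$

and afterwards stays above $R-2\sqrt R$. All blocks finish by time $(1+o(1))k^2R^2<\tau$. Both required limits follow, and Lemma 1 proves Proposition 1. ∎

**Proof of Proposition 2.** Use the construction of Appendix B with only the last block. Set $R_1=\Lambda=\sqrt{\tau\Delta/2}$, and take $3\gamma<\varepsilon$. On the single key prompt, let the word be uniform on $\lceil N^{1-3\gamma}\rceil$ possibilities, independently of $\theta$. Make $v_0$ a uniformly random secret.

The class conditions and training analysis hold as before, with $\tau_1=(1/2+O(\gamma))\tau$. Hence, with probability $1-o(1)$, we have $U_T\le\gamma$ for $s=1$ and $U_T\ge1-5\gamma$ for $s=2$.

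Until a query contains $v_0$, every key completion is rejected and all answers are independent of $s$. The probability of finding $v_0$ in $N^{1-\varepsilon}$ adaptive queries is at most $N^{3\gamma-\varepsilon}=o(1)$. The error is therefore at least $1/2-3\gamma-o(1)$. Letting $\gamma\to0$ proves the claim. ∎
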